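# When Non-flat ABA Has Small Order-Preserving Bipolar Instantiations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ulbricht, Potyka, Rapberger and Toni showed that every assumption-based argumentation (ABA) framework can be instantiated as a bipolar argumentation framework (BAF), in general of exponential size. We determine when this size can be avoided. We consider finite frameworks and all BAFs that share three properties of their construction: they embed the admissible sets in an order-preserving way, they are sound for defense, and they match the complete, grounded and stable extensions.

Fix any class of *bases*, the parts of frameworks that derive assumptions, and leave all other rules unrestricted. We prove that polynomial-size instantiations exist if and only if the bases have polynomial-size *schemes*. A scheme is a single template, depending only on the base, into which copies of the rules are inserted. We then study the *width* of a base, the largest number of maximal closed subsets of a set of assumptions. Constant width guarantees polynomial size, while no unbounded non-decreasing bound on the width does. Quasi-polynomial size is possible exactly when the width is quasi-polynomial. No complexity-theoretic hypothesis is used.

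## 1 Introduction

Structured argumentation is commonly evaluated by *instantiation*: a knowledge base is turned into a graph of arguments, and reasoning takes place in the graph. For assumption-based argumentation (ABA) [6], this was long confined to *flat* frameworks, in which assumptions cannot be derived. Ulbricht et al. [20] removed the restriction by using bipolar argumentation frameworks (BAFs). They found that reasoning in their BAFs is typically one level lower in the polynomial hierarchy than in ABA, and asked how far this can lead to efficient instantiation-based solvers.

The obstacle is the size of the graph. Flat ABA admits polynomial translations to abstract frameworks [15], and atomic and additive non-flat frameworks have polynomial BAFs [14]. For general ABA, small graphs that permit tractable verification would collapse the polynomial hierarchy [14]. These results do not say which ways of deriving assumptions allow small graphs, or whether the hardness of reasoning is the only obstacle.

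**Example 1.1.** A debate has the assumptions $a$ (drought), $b$ (heat) and $c$ (fire risk), the rule $c\leftarrow a,b$, and many further rules that derive objections. A party that refutes $c$ need not answer objections that rely on both $a$ and $b$. It must still answer those that rely on only one of them. Hence two copies of the objection rules suffice, one for opponents who give up $a$ and one for opponents who give up $b$. This recipe works whatever the objection rules are.

We call such a recipe a *scheme*. The rules that derive assumptions form the *base* of a framework. Schemes look restrictive, because an instantiation could be tailored to each framework, with unlimited computation and with auxiliary arguments that have no logical meaning. We show that this freedom makes no difference to polynomial size.

Our contributions concern finite frameworks and the order-preserving, defense-sound instantiations of Definition 3.1.

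- For every class of bases, all frameworks over the class have polynomial instantiations if and only if the bases have polynomial schemes (Theorem 4.1).
- A non-decreasing bound on the width guarantees polynomial instantiations if and only if it is bounded by a constant (Theorem 5.1).
- A class of bases has quasi-polynomial instantiations if and only if its width is quasi-polynomial (Theorem 5.5). Rule bodies and recursion are unrestricted, and the class needs no closure properties.
- Some classes have tractable verification and credulous reasoning in NP, yet have no polynomial instantiations (Theorem 6.1).

## 2 Background

All frameworks are finite, logarithms are binary, and sizes of frameworks are taken to be at least 2. *Quasi-polynomial* in $x$ means at most $2^{(\log 2x)^{O(1)}}$.

**Abstract Argumentation.** A BAF $\mathcal F=(A,\mathrm{Att},\mathrm{Sup})$ has a set of arguments, an attack relation and a support relation. Its size is $|A|$. We use the semantics of [20]. The closure $cl(E)$ consists of the arguments reachable from $E$ by zero or more supports, and $E$ is *closed* if $E=cl(E)$. The set $E$ *defends* $x$ if it attacks $cl(\{y\})$ for every attacker $y$ of $x$.

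**Assumption-based Argumentation.** An ABA framework (ABAF) $D=(\mathcal L,\mathcal R,\mathcal A,\overline{\phantom a})$ has atoms $\mathcal L$, rules $\mathcal R$, assumptions $\mathcal A\subseteq\mathcal L$, and a contrary $\overline a\in\mathcal L$ for each assumption $a$. Its size $|D|$ is the number of atoms plus the total length of the rules.

For $S\subseteq\mathcal A$, let $Th(S)$ be the set of atoms derivable from $S$. Put $cl(S)=Th(S)\cap\mathcal A$ and $S^+=\{a\mid\overline a\in Th(S)\}$. The set $S$ is *closed* if $S=cl(S)$. It *attacks* $T$ if $S^+\cap T\ne\emptyset$, and it *defends* $a$ if it attacks every closed set that attacks $a$.

In both formalisms, a closed set that does not attack itself is

- *admissible* ($ad$) if it defends its members;
- *complete* ($co$) if it defends exactly its members;
- *stable* ($stb$) if it attacks all non-members.

Stable sets are complete. *Preferred* sets ($pr$) are the maximal admissible ones. The *grounded* extension is the intersection of the complete sets, or $\emptyset$ if there are none.

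**Monotone Circuits.** A monotone circuit has inputs, constants, and $\wedge$- and $\vee$-gates. Its size is the number of nodes. Fan-in is unbounded, and reducing it to two at most squares the size. We identify assignments with sets. Exchanging $\wedge$ with $\vee$ and 0 with 1 in a circuit for $f$ gives the *dual* circuit, which accepts $X$ iff $f$ rejects the complement of $X$. Forward chaining gives a monotone circuit of size $O(|D|^2)$ for all predicates $p\in Th(S)$.

A *sunflower* is a family of sets $\alpha\cup J_1,\dots,\alpha\cup J_R$ whose non-empty *petals* $J_i$ are disjoint from each other and from the *core* $\alpha$. We use two classical results.

- **Sunflower lemma** [9]. For $R\ge2$, any family of more than $k!(R-1)^k$ sets of size $k$ contains a sunflower with $R$ petals.
- **Clique bound** [19, 1]; see also [7]. There are $\varepsilon>0$ and $N_0$ such that, for $N\ge N_0$ and $3\le k\le N^{1/4}$, monotone circuits detecting $k$-cliques in $N$-vertex graphs have size at least $N^{\varepsilon\sqrt k}$.

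## 3 Bases and Schemes

We specify instantiations by their behavior, so that their arguments need not be derivations.

**Definition 3.1.** An *instantiation* of an ABAF $D$ consists of a BAF $\mathcal F$, a label $asms(x)\subseteq\mathcal A$ for each argument $x$, and a map $S\mapsto E_S$ from $ad(D)$ to $ad(\mathcal F)$. Writing $asms(E)=\bigcup_{x\in E}asms(x)$, we require:

- **(I1)** $asms(E_S)=S$, and $S\subseteq S'$ implies $E_S\subseteq E_{S'}$.
- **(I2)** If $E\in ad(\mathcal F)$, then $asms(E)$ defends its members in $D$.
- **(I3)** For $\sigma\in\{co,stb\}$, the map $S\mapsto E_S$ is a bijection from $\sigma(D)$ to $\sigma(\mathcal F)$. Moreover, $asms$ maps the grounded extension of $\mathcal F$ to that of $D$.

A *weak instantiation* need only satisfy (I1) and (I2).

Our constructions satisfy all three conditions. Our lower bounds hold already for weak instantiations.

**Example 3.2.** The BAF $\mathcal F_D$ of [20] has the derivations $T\vdash p$ as arguments, labeled by $T$. Such an argument attacks those that use an assumption with contrary $p$, and supports $\{a\}\vdash a$ for $a\in cl(T)$. With $E_S=\{x\mid asms(x)\subseteq S\}$, conditions (I1) and (I3) follow from Section 4 of [20].

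For (I2), let a closed set $T$ attack $a\in asms(E)$. Some argument $T'\vdash\overline a$ with $T'\subseteq T$ attacks $E$, so $E$ attacks its closure. That closure only uses assumptions in $T$. Thus $asms(E)$ attacks $T$.

Next we isolate the non-flat part of a framework.

**Definition 3.3.** A *base* $B$ consists of atoms, rules and a set $V$ of assumptions, without contraries. An ABAF is *over* $B$ if it arises from $B$ by adding new atoms, some of which may be assumptions, rules whose heads are new non-assumption atoms, and an arbitrary contrary function.

Every ABAF is over some base. If no assumption is the head of a rule, the empty base will do. The closed sets of an ABAF over $B$ are the sets $T\cup Z$ with $T$ closed in $B$ and $Z\subseteq\mathcal A\setminus V$.

We write $n=|V|$ and $V_0=cl(\emptyset)$. For $U\subseteq V$, let $\mathrm{Max}(U)$ be the family of maximal closed subsets of $U$. It is non-empty iff $V_0\subseteq U$.

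**Definition 3.4.** The *width* of $B$ is $w=w(B)=\max_{U\subseteq V}|\mathrm{Max}(U)|$.

Think of $U$ as the assumptions that a proponent leaves unattacked. Defense fails exactly if some closed subset of $U$ can mount an attack. A scheme decides this without knowing the attack rules.

**Definition 3.5.** Let $C$ be a monotone circuit with inputs $u_x$ for $x\in V$ and with additional gates $Q(g_y)_{y\in V}$, called *slots*. Given $U\subseteq V$ and a monotone $f:2^V\to\{0,1\}$, the input $u_x$ is true iff $x\in U$, and a slot has the value $f(\{y\mid g_y\text{ is true}\})$. We call $C$ a *scheme* for $B$ if, for all such $U$ and $f$,
$$C(U,f)=1\quad\text{iff}\quad f(T)=1\text{ for some closed }T\subseteq U.$$

**Example 3.6.** The base of Example 1.1 has width 2 and the scheme
$$Q(u_a\wedge u_c,\;u_b,\;u_c)\ \vee\ Q(u_a,\;u_b\wedge u_c,\;u_c).$$
Likewise, the rule $c\leftarrow a_1,\dots,a_r$ gives width $r$ and a scheme with $r$ slots.

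Schemes can be recognized by two kinds of tests. Let $f_T(X)=1$ iff $T\subseteq X$, and let $f^U(X)=1$ iff $cl(X)\not\subseteq U$.

**Lemma 3.7.** $C$ is a scheme iff it accepts every *positive test* $(T,f_T)$ with $T$ closed and rejects every *negative test* $(U,f^U)$ with $U\subseteq V$.

## 4 Small Instantiated BAFs

A class $\mathfrak B$ of bases *has polynomial instantiations* if there is a polynomial $p$ such that every ABAF $D$ over a member of $\mathfrak B$ has an instantiation of size at most $p(|D|)$. The weak and quasi-polynomial versions are defined in the same way. Nothing is required about how the instantiations are found.

**Theorem 4.1.** For every class $\mathfrak B$ of bases, the following are equivalent.

1. $\mathfrak B$ has polynomial instantiations.
2. $\mathfrak B$ has polynomial weak instantiations.
3. There is a polynomial $q$ such that every $B\in\mathfrak B$ has a scheme of size at most $q(|B|)$.

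### 4.1 From Schemes to BAFs

Filling the slots with forward-chaining circuits yields a circuit for defense. We lay it out as an attack graph and use supports to enforce closure and completeness.

**Proposition 4.2.** Given an ABAF $D$ over $B$ and a scheme for $B$, an instantiation of $D$ can be computed in polynomial time. For each atom $p$, it has an argument that belongs to $E_S$ iff $p\in Th(S)$.

So if a class has polynomial instantiations at all, they can be obtained by preprocessing each base once. The result is reusable however the other rules and the contraries change.

### 4.2 From BAFs to Schemes

The converse takes three steps. For a monotone function $f(T,Z)$, where $T\subseteq V$ and $Z$ is a set of further variables, let
$$f^\exists(U,Z)=1\quad\text{iff}\quad f(T,Z)=1\text{ for some closed }T\subseteq U.$$
First, the largest admissible subset of a conflict-free set in a BAF can be found by repeated deletion, which is a monotone computation.

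**Proposition 4.3.** Let $f$ have a monotone circuit of size $t$. There is an ABAF $D$ over $B$ of size $O(|B|+t^2)$ such that every weak instantiation of $D$ of size $s$ yields a monotone circuit for $f^\exists$ of size $O(s^2+t+n)$.

Second, a base of large width can search for cliques.

**Proposition 4.4.** If $\mathfrak B$ has polynomial weak instantiations, then $w(B)$ is polynomial in $|B|$ on $\mathfrak B$. The same holds with "quasi-polynomial" in both places.

The third step is the main one. Take $wm$ *rows* $j$, variables $z_{j,y}$ for $y\in V$, and the hitting-set function
$$\mathrm{hit}_m(T,Z)=\bigwedge_{j=1}^{wm}\ \bigvee_{y\in T}z_{j,y}.$$
A circuit for $\mathrm{hit}_m^\exists$ may exploit the form of this function in any way. We show that it can nevertheless be made to work for all monotone functions.

**Proposition 4.5.** For every integer $c\ge1$ there is an integer $e\ge1$ with the following property. If $m\ge(|B|+w)^e$ and $\mathrm{hit}_m^\exists$ has a monotone circuit of fan-in two and size at most $m^c$, then $B$ has a scheme of size $m^{O(c)}$.

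## 5 Instantiations and Width

Theorem 4.1 reduces questions about all possible BAFs to questions about the closed sets of a base. We first use it to find the bounds on the width that guarantee polynomial size.

**Theorem 5.1.** Let $\omega$ be a non-decreasing function from and to the positive integers. The class of all bases with $w(B)\le\omega(|B|)$ has polynomial instantiations iff $\omega$ is bounded. The same holds for weak instantiations.

For the upper bound, we nest slots.

**Proposition 5.2.** A base of width at most $w$ has a scheme of size $O((n+1)^w)$. For fixed $w$, it can be computed in polynomial time.

The lower bound rests on a property of every scheme.

**Lemma 5.3.** Let $\mathcal X$ be a non-empty family of closed subsets of $U$. Every scheme has a slot $g$ for which
$$\mathcal X_g=\{T\in\mathcal X\mid g\text{ is true on }(T,f_T)\}$$
is non-empty and satisfies $cl(\bigcup\mathcal X_g)\subseteq U$.

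**Proposition 5.4.** For every sufficiently large prime $N$ there is a base $B_N$ of size $O(N^2)$ and width at most 2 with the following property. For fixed $k$ and sufficiently large $N$, every scheme for the disjoint union $B_N^k$ of $k$ copies has at least $2^{-k/2}N^{k/50}$ slots.

The base $B_N^k$ has width at most $2^k$, while Example 3.6 has linear width and small schemes. So polynomial instantiability is not a matter of width alone. Quasi-polynomial instantiability is.

**Theorem 5.5.** A class $\mathfrak B$ has quasi-polynomial instantiations iff $w(B)$ is quasi-polynomial in $|B|$ on $\mathfrak B$. The same holds for weak instantiations.

The upper bound comes from covering the closed sets by few families, each described by supports between single assumptions.

**Proposition 5.6.** A base with $n\ge1$ assumptions and width $w$ has a scheme of size $2^{O(\log(2w)\log^2(2nw))}$.

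## 6 Computational Complexity

$\mathit{Ver}_\sigma$ asks whether a given set is a $\sigma$-extension. $\mathit{Cred}_\sigma$ asks whether a given assumption lies in some $\sigma$-extension. ABAFs are given together with their bases. Let $\mathfrak B^*=\{B_N^k\mid 2^k\le\log N\}$, with assumptions named as in Appendix C.

**Theorem 6.1.** For ABAFs over bases of any fixed width, and for ABAFs over $\mathfrak B^*$, the problems $\mathit{Ver}_{ad}$ and $\mathit{Ver}_{co}$ are in P, and $\mathit{Cred}_\sigma$ is in NP for $\sigma\in\{ad,co,pr\}$. Nevertheless, $\mathfrak B^*$ has no polynomial weak instantiations.

Thus these problems can be as easy as they are for BAFs although small instantiations do not exist. The table collects the bounds in terms of width.

| Class of bases | Worst-case size of instantiations |
|---|---|
| Bounded width | Polynomial, computable in polynomial time |
| All bases within an unbounded, non-decreasing, quasi-polynomial width bound | Quasi-polynomial, not polynomial |
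| Any class whose width is not quasi-polynomial | Not quasi-polynomial |

## 7 Discussion and Related Work

The closest work is by Lehtonen et al. [14]. Their Theorem 3.1 excludes polynomial-size representations of general ABA with tractable verification, unless the polynomial hierarchy collapses. It covers more representations than our lower bounds, but is conditional and relies on the hardness of verification. It therefore cannot apply to $\mathfrak B^*$.

Their additive ABAFs, like the flat ABAFs of [15], are over bases of width one. Their atomic fragment also restricts the attack rules, so it is not a class of the kind classified here. Berthold et al. [5] represent non-flat ABA with collective attacks and supports, whereas our target has binary relations.

Our lower bounds need (I1) and (I2) in a plain BAF. We do not claim them for arbitrary encodings or for the premise-augmented BAFs of [20]. Like $\mathcal F_D$, our instantiations preserve admissibility in one direction only and need not capture preferred semantics. Theorem 4.1 also does not say that small schemes can be found efficiently.

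Several techniques come from other areas.

- Proposition 4.5 is a lifting theorem in the tradition of [18, 10]. It uses Razborov's approximation method [19] and the removal of small error sets from [10]. Sunflowers were used for lifting in [16, 8]. What is specific here is that the inputs $U$ are not lifted, and that the outcome is a circuit with slots that is correct for every $f$.
- The replacement of negations in Proposition 4.4 is modeled on Berkowitz's pseudo-complements [4].
- Proposition 5.4 adapts the deletion of rows and columns from [13], uniformization as in [3], and the use of blockwise density from [11].
- Proposition 5.6 uses a leave-one-out argument as in [12]. Its second step is a many-valued version of the disambiguation argument of Alon, Hanneke, Holzman and Moran [2].

## 8 Conclusion

For classes defined by their bases, polynomial order-preserving, defense-sound instantiations exist exactly when polynomial schemes do. Constant width suffices, and no unbounded non-decreasing width bound does. Quasi-polynomial size is governed by width alone.

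Two questions remain. The best exponent of $n$ for schemes of fixed width $w$ lies between $\Omega(\log w)$ and $w$, and we do not know its order. We also do not know whether the necessary condition of Lemma 5.3 determines the size of schemes up to a polynomial.

## A Proof Details of Section 3

**Proof of Lemma 3.7.** A scheme passes the tests by definition. For the converse, note that $C$ is monotone in both $U$ and $f$.

If $f(T)=1$ for a closed $T\subseteq U$, then $f\ge f_T$, so $C(U,f)\ge C(T,f_T)=1$. If there is no such $T$, then $f(X)=1$ implies $f(cl(X))=1$ and hence $cl(X)\not\subseteq U$. So $f\le f^U$ and $C(U,f)=0$. ∎

## B Proof Details of Section 4

### Proof of Proposition 4.2

*Circuits.* Forward chaining gives monotone circuits for $p\in Th(S)$. In particular, it gives $\mathrm{cl}_a(S)=[a\in cl(S)]$ and $\mathrm{att}_a(S)=[a\in S^+]$.

For $X\subseteq\mathcal A$, evaluate the scheme on $X\cap V$, replacing each slot by a circuit for $T\mapsto\mathrm{att}_a(T\cup(X\setminus V))$. The resulting monotone circuit accepts $X$ iff some closed subset of $X$ attacks $a$. The set $S$ defends $a$ iff this circuit rejects $\mathcal A\setminus S^+$. Hence its dual, applied to $(\mathrm{att}_x(S))_{x\in\mathcal A}$, computes $\mathrm{def}_a(S)=[S\text{ defends }a]$.

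Combine these circuits into one, with inputs $a^+$ for $a\in\mathcal A$. Write each non-input gate as a conjunction of its own *clauses*, each a disjunction of earlier gates or inputs. Constants are empty conjunctions or have an empty clause. We may assume that $\mathrm{def}_a$ and $\mathrm{att}_a$ are non-input gates.

*The BAF.* Each assumption $a$ has two opposite *poles*: the input $a^+$ and a new argument $a^-$. Each pole has a *license* and a *trigger*.

| Pole | License | Trigger computes |
|---|---|---|
| $a^+$ | $\mathrm{def}_a$ | $\mathrm{def}_a\vee\mathrm{cl}_a$ |
| $a^-$ | $\mathrm{att}_a$ | $\mathrm{att}_a$ |

Triggers are fresh gates that occur in no clause. The arguments are the poles, gates and clauses, and one *guard* for each pole. The relations are as follows.

- A clause is attacked by its members and attacks its gate.
- Opposite poles attack each other.
- The guard of a pole attacks itself and the pole. It is attacked by the pole's license and by the opposite pole.
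- Each trigger supports its pole.

Put $asms(a^+)=\{a\}$, and let all other labels be empty. Only triggers support, and they attack nothing. So defending an argument just means attacking all its attackers.

*Condition (I1).* For $S\in ad(D)$, let $E_S$ consist of

- the poles $a^+$ with $a\in S$ and $a^-$ with $a\in S^+$;
- the gates true on $S$, except the triggers of poles $a^+$ with $a\notin S$;
- the clauses false on $\mathcal A\setminus S^+$.

This set grows with $S$, has label $S$, and is closed. It is conflict-free because $S\subseteq\mathcal A\setminus S^+$ and the circuit is monotone.

A pole in $E_S$ attacks its opposite, and its license is in $E_S$ and attacks its guard. Each clause of a gate in $E_S$ has a member in $E_S$. Each member of a clause in $E_S$ is false on $\mathcal A\setminus S^+$, so it is attacked by a pole $a^-$ or by a clause in $E_S$. Thus $E_S$ is admissible. It contains the gate for $p$ iff $p\in Th(S)$.

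*Condition (I2).* Let $E$ be admissible and $S=asms(E)$. By induction along the circuit, every gate in $E$ is true on $S$. If $a^+\in E$, then $E$ attacks its guard. Since $E$ contains neither the guard nor $a^-$, it contains $\mathrm{def}_a$. So $S$ defends $a$.

*Condition (I3).* Let $S$ be complete. Then no true trigger is omitted from $E_S$. Any gate defended by $E_S$ is true on $S$, and any clause defended by $E_S$ is false on $\mathcal A\setminus S^+$. Both are in $E_S$. To defend a pole, $E_S$ must attack its opposite, so it must contain the pole. No conflict-free set defends a self-attacking guard. Hence $E_S$ is complete.

Conversely, let $E$ be complete, $S=asms(E)$ and $S^-=\{a\mid a^-\in E\}$. Induction along the circuit shows:

- An input or gate is in $E$ iff it is true on $S$. It is attacked by $E$ iff it is false on $\mathcal A\setminus S^-$.
- A clause is attacked by $E$ iff it is true on $S$. It is in $E$ iff it is false on $\mathcal A\setminus S^-$.

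The guards and triggers of the poles $a^-$ now give $S^-=S^+$. Those of the poles $a^+$ show that $S$ is closed and defends exactly its members. Also $S\cap S^-=\emptyset$. Thus $S$ is complete and $E=E_S$.

Stable sets are complete in both frameworks. If $a\notin S\cup S^+$, then $a^+$ is neither in $E_S$ nor attacked by it. If $S\cup S^+=\mathcal A$, then every pole, gate and clause is in $E_S$ or attacked by it. In that case each guard is attacked as well, by the license or by the opposite pole. So $E_S$ is stable iff $S$ is.

Finally, $a^+$ lies in all complete sets of the BAF iff $a$ lies in all complete sets of $D$, and either both frameworks have complete sets or neither does. This settles the grounded extension. ∎

### Proof of Proposition 4.3

If $f(V_0,\emptyset)=1$, then $f^\exists=\bigwedge_{x\in V_0}u_x$ and there is nothing to prove. So assume $f(V_0,\emptyset)=0$.

Let $W$ be the set of further variables of $f$, and let $I=(V\setminus V_0)\cup W$. Add to $B$ the assumptions in $W$, an assumption $d_x$ for each $x\in I$, and an assumption $q$. Add an atom for each non-input gate of $f$, with the rules that evaluate it. The contrary of $q$ is the output of $f$, and the contrary of $x\in I$ is $d_x$. All other contraries are a fresh underivable atom.

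For $Y\subseteq I$, put $S_Y=V_0\cup\{q\}\cup\{d_x\mid x\in Y\}$. This set is closed and attacks exactly $Y$. Only its member $q$ can be attacked. Therefore
$$S_Y\in ad(D)\iff S_Y\text{ defends }q\iff f^\exists(V\setminus Y,\,W\setminus Y)=0.\tag{1}$$
In particular, $S_I$ is admissible.

Take a weak instantiation and let $E^*=E_{S_I}$. Start with $\{x\in E^*\mid asms(x)\subseteq S_Y\}$. In each round, delete every argument that supports an absent argument or is not defended by the present ones. After $s$ rounds we reach a set $E(Y)$. It is admissible, since $E^*$ is conflict-free, and it contains every admissible subset of the starting set.

If $S_Y$ is admissible, then (I1) gives $E_{S_Y}\subseteq E(Y)$, so $q\in asms(E(Y))$. Conversely, if $q\in asms(E(Y))$, then by (I2) a subset of $S_Y$ defends $q$, and hence so does $S_Y$. Thus (1) holds iff $q\in asms(E(Y))$.

Membership in the starting set is a conjunction of conditions $x\in Y$. One round needs, for each argument $y$, a disjunction stating that a present argument attacks $cl(\{y\})$. It also needs one conjunction for each member of $E^*$. So (1) has a monotone circuit in $Y$ of size $O(s^2+|I|)$. Its dual, conjoined with $\bigwedge_{x\in V_0}u_x$, computes $f^\exists$. ∎

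### Proof of Proposition 4.4

Let $N\ge\max(N_0,|B|)$ be a power of two and $3\le k\le N^{1/4}$. Suppose that $|\mathrm{Max}(U)|>N^{2k}$ for some $U$. We construct a monotone circuit $f$ of size $N^{O(1)}$, with an absolute exponent, such that $f^\exists(U,\cdot)$ is the $k$-clique function on $N$ vertices.

Identify $[N]^k$ with $\mathbb F_2^{k\log N}$ and choose a random affine map $\varphi:\mathbb F_2^V\to[N]^k$. Its values are uniform and pairwise independent. By Chebyshev's inequality, $\varphi(\mathrm{Max}(U))$ misses a given point with probability at most $N^k/|\mathrm{Max}(U)|<N^{-k}$. So some $\varphi$ maps $\mathrm{Max}(U)$ onto $[N]^k$.

Compute the predicates $\varphi(T)_i=a$ by circuits with negations only at the inputs. Replace each negated input $y\notin T$ by the monotone predicate
$$cl(T\cup\{y\})\not\subseteq U.$$
By maximality, this changes no value when $T\in\mathrm{Max}(U)$. Call the resulting monotone circuits $P_{i,a}$. With edge variables $z_{\{a,b\}}$, put
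$$f(T,Z)=\bigwedge_{i<j}\ \bigvee_{a\ne b}\big(P_{i,a}(T)\wedge P_{j,b}(T)\wedge z_{\{a,b\}}\big).$$
By monotonicity, $f^\exists(U,Z)=\bigvee_{M\in\mathrm{Max}(U)}f(M,Z)$. This is the $k$-clique function.

If $\mathfrak B$ has polynomial weak instantiations, Proposition 4.3 gives this function a monotone circuit of size at most $N^c$, where $c$ depends only on $\mathfrak B$. Fix $k\ge3$ with $\varepsilon\sqrt k>c$, and let $N$ be the least power of two above $\max(N_0,|B|,k^4)$. The clique bound then forces $w(B)\le N^{2k}$.

In the quasi-polynomial case, the circuit has size at most $2^{(\log N)^c}$ for an integer $c$ and large $N$. For large $|B|$, let $N$ be the least power of two above $|B|$ and let $k=(\log N)^{2c}$. Again the clique bound forces $w(B)\le N^{2k}$. ∎

### Proof of Proposition 4.5

If $n=0$, a single slot is a scheme. So let $n\ge1$. Let the given circuit have $s\le m^c$ nodes, which we all call gates, and output $o$.

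*Step 1: Parameters.* Put $d=2c$. A *record* is a partial map $\gamma$ from rows to $V$ with $|\mathrm{dom}\,\gamma|\le2d$. Let $P\le(wmn+1)^{2d}$ be the number of records. Let $K$ be the least power of two exceeding $2d\,n^{2d}\ln(sP)$, and let $R=2K^{2d+1}$.

We have $n,w\le m^{1/e}$ and $m\ge2^e$. Hence $R\le(m^{2d/e}\log m)^{2d+1}$ up to a factor depending only on $c$. We can therefore choose $e$, depending only on $c$, so that
$$2dR\le\sqrt m.\tag{2}$$

Let $\mathcal H$ be a $4d$-wise independent family of uniform colorings of the rows with $K$ colors. The standard construction by polynomials of degree below $4d$ over a field of characteristic two gives $|\mathcal H|\le(2wm)^{4d}$; see [17] for background on limited independence. The family has this property:

$(*)$ For any $R$ disjoint sets of at most $2d$ rows each, there is $\chi\in\mathcal H$ such that every color class contains one of the sets.

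Indeed, for a fixed color, the $R$ events that a set lies in its class are pairwise independent. Each has probability at least $K^{-2d}$. By Chebyshev's inequality, all fail with probability at most $K^{2d}/R=1/(2K)$. A union bound over the colors proves $(*)$.

*Step 2: The scheme.* Introduce a Boolean variable $Y(g,\gamma,J)$ for each gate $g$, record $\gamma$, and set $J$ of rows that is disjoint from $\mathrm{dom}\,\gamma$ and satisfies $|J|+|\mathrm{dom}\,\gamma|\le2d$. Write $X(g,\gamma)$ for $Y(g,\gamma,\emptyset)$. For $J\neq\emptyset$ and $j=\min J$, impose
$$Y(g,\gamma,J)=Q\big(Y(g,\ \gamma\cup\{j\mapsto y\},\ J\setminus\{j\})\big)_{y\in V}.\tag{3}$$
Also impose
$$X(g,\gamma)=L(g,\gamma)\ \wedge\bigwedge_{\gamma'\subsetneq\gamma}X(g,\gamma')\ \wedge\bigwedge_{\chi\in\mathcal H}\ \bigvee_{i=1}^{K}\ \bigwedge_{\emptyset\ne J\subseteq\chi^{-1}(i)}Y(g,\gamma,J),\tag{4}$$
where $J$ ranges over the sets for which the variable exists. The term $L(g,\gamma)$ is defined as follows.

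- If $g$ is a constant or an input $u_x$, it is $g$.
- If $g=z_{j,y}$, it is 0 when $\gamma(j)$ is defined and differs from $y$, and 1 otherwise.
- If $g=g_1\circ g_2$ with $\circ\in\{\wedge,\vee\}$, it is $X(g_1,\gamma)\circ X(g_2,\gamma)$.

All right-hand sides are monotone. The greatest solution is therefore reached from the all-true assignment within as many iterations as there are variables. Unrolling these iterations gives a circuit with slots of size $m^{O(c)}$. Using the greatest solution, put
$$C=\bigwedge_{x\in V_0}u_x\ \wedge\ \big(X(o,\emptyset)\vee Q(0,\dots,0)\big).$$
We verify the tests of Lemma 3.7.

*Step 3: Positive tests.* Let $T$ be closed. If $T=\emptyset$, the last slot is true and $C$ accepts. So let $T\ne\emptyset$.

A *table* is a map $\tau$ from all rows to $T$. Let $Z_\tau$ make $z_{j,y}$ true iff $\tau(j)=y$. The given circuit accepts every $(T,Z_\tau)$. Give the set of all tables the uniform probability measure. For a set $\Omega$ of tables, let
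$$\Omega(g,\gamma)=\{\tau\in\Omega\mid\tau\supseteq\gamma\text{ and }g\text{ is true on }(T,Z_\tau)\}.$$
Start with all tables. While some $\Omega(g,\gamma)$ is non-empty and has measure below $1/(sP)$, delete it from $\Omega$. Each pair $(g,\gamma)$ is used at most once, so the final $\Omega$ is non-empty. Call $(g,\gamma)$ *alive* if the final $\Omega(g,\gamma)$ is non-empty. Its measure is then at least $1/(sP)$. The pair $(o,\emptyset)$ is alive.

Make $Y(g,\gamma,J)$ true iff $(g,\gamma')$ is alive for every extension $\gamma'$ of $\gamma$ to $J$ by values in $T$. We show that every true variable has a true right-hand side on the test $(T,f_T)$. The greatest solution then dominates this assignment, so $C$ accepts.

For (3), all inputs indexed by $y\in T$ are true, so the slot is true. For (4), let $(g,\gamma)$ be alive. Any table in $\Omega(g,\gamma)$ witnesses the first two conjuncts.

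For the third conjunct, call $J$ *bad* if $Y(g,\gamma,J)$ is false. Bad sets are non-empty. On each bad set, all tables in $\Omega(g,\gamma)$ avoid some fixed pattern of values in $T$. If there are $r$ disjoint bad sets, then
$$\frac1{sP}\le(1-n^{-2d})^r,$$
so $r\le n^{2d}\ln(sP)$. A maximal disjoint family of bad sets thus covers fewer than $K$ rows, and every bad set meets these rows. Every $\chi$ has a color class that avoids them. This class contains no bad set, so the third conjunct is true.

*Step 4: Approximating the circuit for a negative test.* Fix $U$. If $V_0\not\subseteq U$, then $C$ rejects. Otherwise $f^U(\emptyset)=0$, and it remains to show that $X(o,\emptyset)=0$.

List $\mathrm{Max}(U)$ as $M_1,\dots,M_w$, with repetitions if necessary. Split the rows into $w$ blocks of size $m$, and put $M(j)=M_i$ for each row $j$ of block $i$. For each gate $g$, we define a family $\mathcal B_g$ of sets of at most $2d$ rows. Its initial members are as follows.

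- For the constant 0, and for $u_x$ with $x\notin U$: the set $\emptyset$.
- For $z_{j,y}$ with $y\in M(j)$: the set $\{j\}$.
- For all other inputs and constants: none.
- For $g_1\wedge g_2$: the members of $\mathcal B_{g_1}\cup\mathcal B_{g_2}$ of size at most $d$.
- For $g_1\vee g_2$: all $\alpha_1\cup\alpha_2$ with $\alpha_i\in\mathcal B_{g_i}$ and $|\alpha_i|\le d$.

We then close the family under adding the core of any sunflower with $R$ petals that it contains. By the sunflower lemma, $\mathcal B_g$ has at most $(kR)^k$ inclusion-minimal members of each size $k\ge1$.

We claim that $\emptyset\in\mathcal B_o$. Let $\pi$ consist of one uniformly random row from each block, chosen independently. Let $Z^\pi$ make $z_{j,y}$ false iff $j\in\pi$ and $y\in M(j)$. Every closed subset of $U$ lies in some $M_i$ and fails the chosen row of block $i$. So the given circuit rejects $(U,Z^\pi)$.

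By (2), for $1\le k\le2d$, the set $\pi$ contains a minimal member of $\mathcal B_g$ of size $k$ with probability at most $(2dR/m)^k\le m^{-k/2}$. Moreover,
$$sd\,m^{-(d+1)/2}+2d\,m^{-1/2}\le3d\,m^{-1/2}<1.$$
Hence some $\pi$ contains no minimal member of size above $d$ of any $\mathcal B_g$, and no non-empty minimal member of $\mathcal B_o$.

For this $\pi$, every gate $g$ that is false on $(U,Z^\pi)$ has a member $\alpha\in\mathcal B_g$ with $\alpha\subseteq\pi$ and $|\alpha|\le d$. This follows by induction. It is immediate for inputs, constants and $\wedge$-gates. At an $\vee$-gate, take the union of the sets for its two inputs and pass to a minimal member inside it.

In particular, $\pi$ contains a minimal member of $\mathcal B_o$. This member must be $\emptyset$, which proves the claim.

*Step 5: Negative tests.* Call a record $\gamma$ *refuting* if $\gamma(j)\notin M(j)$ for all $j\in\mathrm{dom}\,\gamma$. Consider any solution of (3) and (4) on $(U,f^U)$. We prove:

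> If $\alpha\in\mathcal B_g$, $\gamma$ is refuting and $\alpha\subseteq\mathrm{dom}\,\gamma$, then $X(g,\gamma)=0$.

We use induction on $g$ and, for fixed $g$, on the order in which members enter $\mathcal B_g$. By the second conjunct of (4), we may assume $\mathrm{dom}\,\gamma=\alpha$.

If $\alpha$ is an initial member, then $L(g,\gamma)=0$. For $g=z_{j,y}$, this is because $y\in M(j)$ while $\gamma(j)\notin M(j)$. The other cases follow from the definitions and the induction hypothesis.

Otherwise $\alpha$ is the core of a sunflower of earlier members. Let $J$ be one of its petals. By induction, $X(g,\gamma')=0$ for all refuting extensions $\gamma'$ of $\gamma$ to $J$.

Work backwards through (3) along refuting records. At a row $j$, the inputs indexed by $y\notin M(j)$ are false. The true inputs thus form a subset of the closed set $M(j)\subseteq U$, so $f^U$ returns 0. Hence $Y(g,\gamma,J)=0$ for every petal $J$.

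By $(*)$, some $\chi$ has a petal in each color class. So the third conjunct of (4) is false, which completes the induction.

Since $\emptyset\in\mathcal B_o$, we obtain $X(o,\emptyset)=0$. ∎

### Proof of Theorem 4.1

The implication (1)⇒(2) is trivial, and (3)⇒(1) is Proposition 4.2.

Assume (2). For $m\ge|B|+w$, the function $\mathrm{hit}_m$ has a monotone circuit of size $O(m^3)$. By Proposition 4.3, $\mathrm{hit}_m^\exists$ has a monotone circuit of fan-in two and size at most $m^c$, where $c$ depends only on $\mathfrak B$. Take $e$ from Proposition 4.5 and put $m=(|B|+w)^e$. We obtain a scheme of size polynomial in $|B|+w$. By Proposition 4.4, this is polynomial in $|B|$. ∎

## C Proof Details of Section 5

### Proof of Proposition 5.2

For sequences over $V$ of length at most $w$, define
$$g_{y_1\dots y_w}=\bigwedge_{x\in cl(\{y_1,\dots,y_w\})}u_x,\qquad g_{y_1\dots y_i}=Q(g_{y_1\dots y_iy})_{y\in V}\quad(i<w).$$
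The output is the gate of the empty sequence, conjoined with $\bigwedge_{x\in V_0}u_x$.

On a positive test for $T$, downward induction shows that all gates indexed by sequences over $T$ are true.

For a negative test with $V_0\subseteq U$, list $\mathrm{Max}(U)$ as $M_1,\dots,M_w$. We claim that $g_{y_1\dots y_i}$ is false whenever $y_l\notin M_l$ for all $l\le i$. For $i=w$, the closure of the $y_l$ lies in no $M_l$, so it is not a subset of $U$. For $i<w$, the true inputs of the slot lie in $M_{i+1}$ by induction, so the slot is false. Lemma 3.7 applies. ∎

### Proof of Lemma 5.3

Take the first node $g$, in topological order, that is false on $(U,f^U)$ and true on the positive test of some $T\in\mathcal X$. It exists because the output qualifies.

It is not a constant. It is not an input, because $T\subseteq U$. It is not an $\wedge$- or $\vee$-gate, because one of its inputs would qualify. So $g$ is a slot, and $\mathcal X_g\ne\emptyset$.

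Let $X$ index the inputs of $g$ that are true on the negative test. Then $cl(X)\subseteq U$. If $T\in\mathcal X_g$ and $y\in T$, then input $y$ is true on the positive test of $T$. By the choice of $g$, it is also true on the negative test. Thus $\bigcup\mathcal X_g\subseteq X$. ∎

### Proof of Proposition 5.4

*A colored graph.* Let $t=\lfloor N^{1/5}\rfloor$. For large primes $N$ there are disjoint $t$-element sets $\Sigma_0,\Sigma_1\subseteq\mathbb Z_N$ with two properties:

- Distinct ordered pairs of distinct elements of $\Sigma_0\cup\Sigma_1$ have distinct differences.
- The average of every non-trivial character over either set has modulus at most $N^{-1/12}$.

To see this, choose $2t$ elements independently and uniformly. Distinctness and the first property fail with probability $O(t^4/N)$. By Hoeffding's inequality, the second fails with probability $O(N\exp(-tN^{-1/6}/4))$. Both bounds tend to zero.

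Form a bipartite graph on two copies of $\mathbb Z_N$. It has an edge $(\ell,v)$ of *color* $h(\ell,v)=b$ whenever $v-\ell\in\Sigma_b$. By the first property, distinct right vertices $v,v'$ have at most one common neighbor.

*The base.* Order $\mathbb Z_N$ linearly. For $v<v'$, let $\beta(v,v')=1-h(\ell,v')$ if they have a common neighbor $\ell$, and let $\beta(v,v')=0$ otherwise. The base $B_N$ has assumptions $x_v,p_{v,0},p_{v,1}$ and rules
$$x_v\leftarrow p_{v,0},\,p_{v,1},\qquad\qquad x_v\leftarrow p_{v',\beta(v,v')}\quad(v<v').$$

Its width is at most 2. If $U$ contains all $x_v$, it is closed. Otherwise let $v_0$ be least with $x_{v_0}\notin U$. Obtain $U'$ from $U$ by deleting the bodies of all unary rules whose heads are outside $U$. For every $v>v_0$, this removes at least one of $p_{v,0},p_{v,1}$. Therefore
$$U'\setminus\{p_{v_0,0}\}\quad\text{and}\quad U'\setminus\{p_{v_0,1}\}\tag{5}$$
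are closed, and every closed subset of $U$ lies in one of them.

Put
$$T_\ell=cl(\{p_{v,h(\ell,v)}\mid(\ell,v)\text{ is an edge}\}),\qquad U_v=V\setminus\{x_v\}.$$
If $(\ell,v)$ is an edge, then $T_\ell\subseteq U_v$ by the choice of $\beta$. If two edges $(\ell,v),(\ell',v)$ have different colors, then $cl(T_\ell\cup T_{\ell'})\not\subseteq U_v$.

For $B_N^k$, take vertices in $\mathbb Z_N^k$. A pair is an edge if it is an edge in every coordinate, and its color lies in $\{0,1\}^k$. Define $T_\ell$ and $U_v$ copy by copy. The two facts above still hold. Call a product of vertex sets *monochromatic* if all edges in it have the same color.

**Lemma C.1.** For fixed $k$ and large $N$, every matching in a monochromatic product has fewer than $N^{24k/25}$ edges.

*Proof.* Suppose that $\Pi_0$ is such a matching with at least $N^{24k/25}$ edges. For each $I\subseteq[k]$, partition it once by $\ell_I$ and once by $v_I$. This gives $L=2^{k+1}$ partitions. Let $\Lambda=(k\log N+1)^L$.

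By the pigeonhole principle, we can keep at least $|\Pi_0|/\Lambda$ edges such that, for each partition, their original classes have sizes in one interval $[\alpha,2\alpha)$, with $\alpha$ a power of two. These edges meet at most $|\Pi_0|/\alpha$ classes of that partition.

Repeatedly delete the remainder of any class that has fewer than $\alpha/(L\Lambda)$ edges left. This deletes fewer than $|\Pi_0|/\Lambda$ edges in total. So a non-empty matching $\Pi$ remains, whose non-empty classes have sizes in $[\alpha/(L\Lambda),2\alpha)$.

Write $\alpha_I,\alpha'_I$ for the values of $\alpha$ belonging to the two partitions for $I$. Choose $I$ to maximize
$$\rho(I)=\alpha_I\,\alpha'_I\,N^{23|I|/12}.$$
Since $\Pi_0$ is a matching, $\rho([k])=N^{23k/12}$. Also $\rho(\emptyset)\ge N^{48k/25}/4$, which is larger for large $N$. So $I\ne[k]$.

Fix $(\ell^*,v^*)\in\Pi$. Choose $\ell$ uniformly among the left endpoints of $\Pi$ that agree with $\ell^*$ on $I$. Independently, choose $v$ uniformly among the right endpoints that agree with $v^*$ on $I$.

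For non-empty $J\subseteq[k]\setminus I$, let $F_J,G_J$ be the densities of $\ell_J,v_J$ relative to the uniform measure. Then $\|F_J\|_\infty\le2L\Lambda N^{|J|}\alpha_{I\cup J}/\alpha_I$, and similarly for $G_J$. A density $F$ satisfies $\|F\|_2^2\le\|F\|_\infty$. Since $\rho(I\cup J)\le\rho(I)$, we get
$$\|F_J\|_2\,\|G_J\|_2\le2L\Lambda\,N^{|J|/24}.$$

Write $(N/t)\mathbf 1_{\Sigma_b}=1+\eta_b$. All Fourier coefficients of $\eta_b$ have modulus at most $N^{-1/12}$. For any colors $(b_j)_{j\notin I}$, Parseval's identity and the Cauchy–Schwarz inequality give
$$\Big|\mathbb E\prod_{j\in J}\eta_{b_j}(v_j-\ell_j)\Big|\le N^{-|J|/12}\,\|F_J\|_2\|G_J\|_2=o(1).$$
Expanding the product, we obtain
$$\mathbb E\prod_{j\notin I}\big(1+\eta_{b_j}(v_j-\ell_j)\big)=1+o(1)>0.$$
So for every choice of $(b_j)_{j\notin I}$, some pair $(\ell,v)$ has these colors outside $I$. It agrees with $(\ell^*,v^*)$ on $I$, so it is an edge. Since $I\ne[k]$, the product is not monochromatic. ∎

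*Counting slots.* Let a scheme for $B_N^k$ have $s$ slots. We delete vertices of the graph in rounds.

At the start of a round, let $A_g$ be the set of remaining left vertices $\ell$ such that slot $g$ is true on the positive test of $T_\ell$. For each color $\sigma$, let $W_{g,\sigma}$ be the set of remaining right vertices all of whose edges to $A_g$ have color $\sigma$. The product $A_g\times W_{g,\sigma}$ is monochromatic. By Lemma C.1 and König's theorem, its edges have a vertex cover of size below $N^{24k/25}$. Delete these $s2^k$ covers.

Suppose a remaining right vertex $v$ has a remaining neighbor at the start of a round. Apply Lemma 5.3 to $U_v$ and the sets $T_\ell$ of its remaining neighbors. It gives a slot $g$ such that $v$ has edges to $A_g$, all of the same color. After the round, either $v$ is deleted or it has no neighbor left in $A_g$.

The second case can occur only once for each $g$. So after $s$ rounds no edge remains, since Lemma 5.3 would otherwise supply a further slot.

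The graph has a perfect matching, given by translation by an element of $\Sigma_0^k$. At least $N^k$ vertices were therefore deleted. Hence $s^2\,2^kN^{24k/25}\ge N^k$, as required. ∎

### Proof of Theorem 5.1

If $\omega$ is bounded, apply Propositions 5.2 and 4.2. Otherwise, for each $k$, the class contains $B_N^k$ for all large primes $N$, since this base has width at most $2^k$. Its size is $O(kN^2)$. As $k$ is arbitrary, Proposition 5.4 excludes every polynomial bound on the schemes. Theorem 4.1 then excludes polynomial weak instantiations. ∎

### Proof of Proposition 5.6

A *selection* $\theta$ assigns to each $x\in V\setminus V_0$ a closed set $\theta(x)$ that omits $x$. It *fits* a closed set $T$ if $T\subseteq\theta(x)$ for all $x\notin T$. Associate with $\theta$ the slot
$$Q\Big(\bigwedge_{x:\ y\notin\theta(x)}u_x\Big)_{y\in V}.$$
For $U\supseteq V_0$, its true inputs form the set $\bigcap_{x\notin U}\theta(x)$, where an empty intersection is $V$. This is a closed subset of $U$, so the slot is false on the negative test. If $\theta$ fits $T$, the slot is true on the positive test of $T$.

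It thus suffices to find few selections such that every closed set is fitted by one of them. The disjunction of their slots, conjoined with $\bigwedge_{x\in V_0}u_x$, is then a scheme.

*Step 1: Making choices unique.* Call a closed set $K\supseteq T$ a *frame* for $T$ if, for each $x\notin T$, exactly one member of $\mathrm{Max}(K\setminus\{x\})$ contains $T$. Let $\mathcal M=\bigcup_x\mathrm{Max}(V\setminus\{x\})$, so $|\mathcal M|\le nw$. We show that every closed $T$ has a frame that is an intersection of $O(\log(2w)\log(2nw))$ members of $\mathcal M$.

A *conflict* is a triple $(x,M,M')$ with $M,M'\in\mathrm{Max}(V\setminus\{x\})$ and $T\subseteq M\cap M'$. There are at most $nw^2$ conflicts. A set $K$ *resolves* the conflict if $x\notin cl((M\cup M')\cap K)$. Every subset of $K$ then resolves it too.

A closed $K\supseteq T$ that resolves all conflicts is a frame. Indeed, two members of $\mathrm{Max}(K\setminus\{x\})$ containing $T$ have the form $M\cap K$ and $M'\cap K$ for a conflict $(x,M,M')$. The closure of their union lies in $K\setminus\{x\}$, so they coincide by maximality.

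Let $\kappa=\lfloor\log w\rfloor+1$. We claim that in any list of $\kappa$ conflicts $(x_i,M_i^0,M_i^1)$, some entry is resolved by the intersection of the sets in the other entries.

For $\sigma\in\{0,1\}^\kappa$, the set $T_\sigma=\bigcap_iM_i^{\sigma_i}$ is closed and omits all $x_i$. Since $2^\kappa>w$, there are $\sigma\ne\tau$ such that $T_\sigma$ and $T_\tau$ lie in the same member of $\mathrm{Max}(V\setminus\{x_1,\dots,x_\kappa\})$. If $\sigma_i\ne\tau_i$, then
$$(M_i^0\cup M_i^1)\cap\bigcap_{l\ne i}(M_l^0\cap M_l^1)\subseteq T_\sigma\cup T_\tau.$$
So entry $i$ is resolved, which proves the claim.

Consequently, in a list of any length, fewer than $\kappa$ entries are left unresolved by the others. Sample $2\kappa$ currently unresolved conflicts independently and uniformly. By symmetry, the first $2\kappa-1$ resolve the last with probability above $1/2$. Hence some intersection of fewer than $4\kappa$ members of $\mathcal M$, all containing $T$, resolves at least half of the unresolved conflicts. Repeating this at most $\log(nw^2)+1$ times gives the frame.

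In total, $2^{O(\log(2w)\log^2(2nw))}$ sets $K$ suffice as frames.

*Step 2: Covering the sets with a given frame.* Fix $K$. If $K$ is a frame for $T$ and $x\notin T$, let $h_T(x)$ be the unique member of $\mathrm{Max}(K\setminus\{x\})$ that contains $T$.

Let $\mathcal G$ be a family of closed sets with frame $K$. A *cube* of $\mathcal G$ consists of a set $X\subseteq V\setminus V_0$ and two-element sets $P_x\subseteq\mathrm{Max}(K\setminus\{x\})$ for $x\in X$. We require every element of $\prod_{x\in X}P_x$ to equal $(h_T(x))_{x\in X}$ for some $T\in\mathcal G$ disjoint from $X$. Let $\Phi(\mathcal G)$ be the number of cubes. The empty cube is counted iff $\mathcal G\ne\emptyset$.

If $T,T'\in\mathcal G$ lie in the same member of $\mathrm{Max}(K\setminus X)$, then $h_T$ and $h_{T'}$ agree on $X$ by uniqueness. Hence $2^{|X|}\le w$ for every cube, and
$$\Phi(\mathcal G)\le(nw^2+1)^{\log w}.$$

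Put $\mathcal G[x,M]=\{T\in\mathcal G\mid x\notin T,\ h_T(x)=M\}$. For $M\ne M'$,
$$\Phi(\mathcal G[x,M])+\Phi(\mathcal G[x,M'])\le\Phi(\mathcal G).$$
Indeed, each cube of either subfamily is a cube of $\mathcal G$ that does not involve $x$. Each cube common to both gives a further cube of $\mathcal G$, obtained by adding $x$ with $P_x=\{M,M'\}$.

Choose $\theta(x)$ to maximize $\Phi(\mathcal G[x,\theta(x)])$. Every $T\in\mathcal G$ not fitted by $\theta$ lies in some $\mathcal G[x,M]$ with $M\ne\theta(x)$. There are at most $nw$ such subfamilies, and each has at most $\Phi(\mathcal G)/2$ cubes.

By induction, $(nw+1)^i$ selections suffice whenever $\Phi(\mathcal G)<2^i$. This gives $2^{O(\log(2w)\log^2(2nw))}$ selections for each frame. Together with Step 1, the bound follows. ∎

### Proof of Theorem 5.5

Quasi-polynomial weak instantiations force quasi-polynomial width by Proposition 4.4. Conversely, quasi-polynomial width gives quasi-polynomial instantiations by Propositions 5.6 and 4.2. ∎

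## D Proof Details of Section 6

**Proof of Theorem 6.1.** Closure and attacks are decided by forward chaining. For fixed width, defense is decided by the circuit in the proof of Proposition 4.2, built from the scheme of Proposition 5.2.

For $B_N^k\in\mathfrak B^*$, apply (5) in each copy. This lists at most $2^k\le\log N$ closed subsets of $V\setminus S^+$, including all maximal ones. The set $S$ defends $a$ iff none of them, together with $\mathcal A\setminus(V\cup S^+)$, attacks $a$.

So in both cases $\mathit{Ver}_{ad}$ and $\mathit{Ver}_{co}$ are in P. Guessing an extension puts $\mathit{Cred}_{ad}=\mathit{Cred}_{pr}$ and $\mathit{Cred}_{co}$ in NP.

Finally, for each $k$, the class $\mathfrak B^*$ contains $B_N^k$ for all large primes $N$. By Proposition 5.4 and Theorem 4.1, it has no polynomial weak instantiations. ∎
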